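# When Does EventGraD Fall Silent? Exact Message Counts for the Slope-Based Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** EventGraD sends a parameter when it has moved by a threshold, and then resets the threshold to a horizon $h$ times the slope between the last two messages. The rule is meant to save messages without letting communication stop. We determine when it succeeds. For a parameter that follows stochastic gradient descent on a quadratic loss with Gaussian noise, the number of messages in $K$ iterations has three phases, which depend only on $h$ and the lag-one autocorrelation $r$. It is linear in $K$ for $h<(1-r^2)^{-1/2}$. It is $K^{\alpha+o(1)}$, with an explicit exponent, from there up to $h=(1+r)/(1-r)$. Beyond that it is an explicit multiple of $\log\log K$, and the receiver's copy diverges although the sender is stable. We also analyze the coupled algorithm on regular networks with bounded noise. There, communication stops forever, almost surely and from every initial condition, if and only if $h>1$.

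## 1. Introduction

Communication is a major cost of parallel training. Event-triggered algorithms reduce it by letting each processing element (PE) stay silent until a parameter has changed enough. Their performance depends on how the threshold is chosen.

EventGraD, due to Ghosh, Aquino and Gupta [1], computes the threshold from the recent slope of the parameter. Its only tuning constant is a horizon $h$, which is set to $1$ in the experiments of [1]. The authors argue that the rule keeps communication from stopping, and that one horizon can serve different parameters and models. Their convergence analysis assumes a deterministic bound on the thresholds, so it does not test either claim.

We ask how many messages the slope rule actually sends. The answer changes abruptly with $h$. For example, consider a PE on the ring of [1], with Gaussian noise and a small learning rate, whose neighbors' copies are held fixed. At $h=1$ it communicates in a positive fraction of iterations. At $h=1.1$ it sends about $K^{0.6}$ messages, and at $h=3$ it sends about $2\log\log K$.

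Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 explains the mechanism, Section 5 states the theorems, and Section 6 evaluates them on the ring. Section 7 concludes, and the appendix contains the proofs.

## 2. Related Work

**Prescribed thresholds -** Convergence results for event-triggered stochastic gradient descent (SGD) typically take the thresholds, or a bound on them, as given [1–5]. This includes the recent analysis of Zhai et al. [5]. For distributed estimation, He et al. [6] prove almost sure upper bounds on the communication rate, again for prescribed thresholds. These results do not determine the behavior of a threshold generated by earlier events.

**Adaptive triggers -** Lazily aggregated gradient methods compare changes in gradients with recent changes in the iterate [7]. Optimal adaptive sampling of linear systems is studied in [8], and sampling intervals computed from earlier samples in [9]. A later solver for partial differential equations lets a slope-based threshold decay during silence [10]. All of these rules differ from the one studied here.

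**Moving thresholds and traps -** Altmann, Hallerberg and Kantz [11] study a barrier that rises after an extreme event and then decays. The idea that rare deep traps dominate elapsed time is familiar from Bouchaud's model [12]. There the depths are sampled independently, whereas here the escape from one trap creates the next. Our proofs also use standard regeneration, drift and martingale methods [13, 14].

**Our Contribution -**

- We find the growth law of the message count for every horizon, with matching almost sure upper and lower bounds.
- We show that this law depends on the dimension, curvatures, noise levels and learning rate only through one autocorrelation.
- For the coupled network with bounded noise, we show that $h=1$ is the exact boundary above which permanent silence is unavoidable.

The closest work is [1], which proposes the rule, and [6], which bounds message counts from one side. To our knowledge, no message-count law was previously known for the slope rule.

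## 3. Problem Formulation

As in the mathematical formulation of [1], each scalar parameter has its own trigger. Its state consists of the last value sent $\hat x$, the iteration $\hat k$ at which it was sent, and a threshold $\delta$. Algorithm A states the rule. The denominator is the number of iterations between two messages, as in Figure 2 of [1].

> **Algorithm A: The slope rule of [1]**
>
> Start with $\hat x=x_0$, $\hat k=0$ and any $\delta>0$.
>
> For $k=1,2,\dots$, if $|x_k-\hat x|\ge\delta$:
> 1. Send $x_k$.
> 2. Set $\delta\leftarrow h\,|x_k-\hat x|/(k-\hat k)$.
> 3. Set $\hat x\leftarrow x_k$ and $\hat k\leftarrow k$.

Let $N_K$ be the number of messages sent in iterations $1,\dots,K$, and let $\hat x_k$ be the receiver's copy after iteration $k$.

We first study one sender whose trajectory is unaffected by its own messages. We then study $n$ PEs coupled by

$$x_{k+1,i}=W_{ii}x_{k,i}+\sum_{j\ne i}W_{ij}\hat x_{k,j}-\gamma\nabla F_i(x_{k,i};\xi_{k,i}).\tag{1}$$

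Here a PE uses its own current value and its neighbors' last messages. This follows the verbal description and Figure 1 of [1], and is the update of [5]. The displayed recursion in [1] also replaces a PE's own value by its last message. We do not analyze that variant.

## 4. The Mechanism: Self-Generated Traps

Suppose the parameter fluctuates around $0$ with unit variance. The sender is silent while the parameter lies in $J=(\hat x-\delta,\hat x+\delta)$. Define the *depth* of the trigger by

$$D=(\delta-|\hat x|)_+ .$$

The following picture motivates the proofs. When $D$ is large, leaving $J$ takes about $e^{D^2/2}$ iterations. The measured slope is then almost zero, so the new threshold is tiny. The next iteration therefore triggers a second message, just as the parameter falls from about $D$ to about $rD$. This steep slope produces a new depth of about

$$h(1-r)D-rD.$$

If this exceeds $D$, the traps deepen geometrically. Otherwise they deepen only through unusually steep falls, and the probability of a long sequence of such falls determines a polynomial exponent.

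## 5. Analysis

**Assumption 1.** The parameter is $x_k=\sum_{l=1}^dY_{k,l}$, where $Y_0$ is arbitrary and

$$Y_{k+1,l}=\phi_lY_{k,l}+\sqrt{w_l(1-\phi_l^2)}\,\zeta_{k,l}.$$

The $\zeta_{k,l}$ are independent standard Gaussians, $0\le\phi_l<1$, $w_l>0$ and $\sum_lw_l=1$. The stationary lag-one autocorrelation $r=\sum_lw_l\phi_l$ is positive.

Algorithm A is invariant under translation and scaling. Hence Assumption 1 covers every coordinate of SGD on a quadratic with Hessian $H\succ0$ and $\gamma\|H\|<1$, when the additive Gaussian noise has a positive definite covariance commuting with $H$. The $\phi_l$ are then eigenvalues of $I-\gamma H$.

Let

$$h_1=\frac1{\sqrt{1-r^2}},\qquad h_2=\frac{1+r}{1-r},\qquad \lambda=h(1-r)-r.$$

Set $\alpha(h,r)=\infty$ for $h\le1$. For $h>1$, set

$$\alpha(h,r)=\begin{cases}\dfrac{r^2}{(1-r^2)(h^2-1)},& h(1-r)\le1,\\[3mm]\dfrac{1+r-h(1-r)}{(1+r)(1+h)},& h(1-r)\ge1.\end{cases}\tag{2}$$

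The two branches agree where they meet. The exponent decreases from $1$ at $h_1$ to $0$ at $h_2$.

**Theorem 1.** *Under Assumption 1, the following hold almost surely.*

1. *If $0<h<h_1$, then $\liminf_K N_K/K>0$.*
2. *If $h_1\le h\le h_2$, then $N_K=K^{\alpha(h,r)+o(1)}$.*
3. *If $h>h_2$, then $\lambda>1$ and*
$$\lim_{K\to\infty}\frac{N_K}{\log\log K}=\frac1{\log\lambda},\qquad\liminf_{k\to\infty}\frac{|\hat x_k|}{\sqrt{2\log k}}=\frac r\lambda.$$

*Proof.* See the appendix. ∎

In the third phase, the sender converges in distribution to a standard Gaussian while the receiver's copy tends to infinity in absolute value. The theorem also identifies which horizons can be used for all parameters.

**Corollary 1.** *A horizon gives a positive communication rate for every parameter satisfying Assumption 1 if and only if $h\le1$.*

*Proof.* We always have $h_1>1$, and $h_1\to1$ as $r\to0$. For $h>h_1$, Theorem 1 gives $N_K=o(K)$. ∎

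The same boundary appears in the coupled network, where each message changes the dynamics of the neighbors.

**Assumption 2.** The graph is regular of degree $\Delta\ge2$, with weight $w=1/(\Delta+1)$ on each edge and on the diagonal of $W$. The stochastic gradients are

$$\nabla F_i(x;\xi)=\mu(x-m_i)+\xi,\qquad 0<\gamma\mu\le w.$$

The $\xi_{k,i}$ are independent and identically distributed. Their density vanishes outside $[-\sigma,\sigma]$ and is bounded away from zero on that interval.

**Theorem 2.** *Run (1) with Algorithm A at every PE, under Assumption 2. If $h>1$, then from every initial condition the network almost surely sends only finitely many messages. If $h\le1$, there is an initial condition from which it almost surely sends infinitely many.*

*Proof.* See the appendix. ∎

**Corollary 2.** *Under Assumption 2 with $h>1$, the threshold bound $\delta_k^2\le g(k)$ assumed in [1] fails almost surely for every $g(k)\to0$.*

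*Proof.* Thresholds are positive, and they are constant after the last message. ∎

## 6. Results

Consider a PE on the ring with weights $1/3$, curvature $\mu$ and Gaussian noise. With its neighbors' copies held fixed, it satisfies Assumption 1 with $r=1/3-\gamma\mu$. As $\gamma\mu\to0$, the critical horizons tend to $h_1=3/\sqrt8\approx1.06$ and $h_2=2$.

**Table 1.** Growth of $N_K$ for $r=1/3$, computed from Theorem 1. Powers of $K$ omit a factor $K^{o(1)}$.

| $h$ | $1$ | $1.1$ | $1.2$ | $1.5$ | $1.8$ | $3$ |
|---|---|---|---|---|---|---|
| $N_K$ | $\Theta(K)$ | $K^{0.595}$ | $K^{0.284}$ | $K^{0.1}$ | $K^{0.036}$ | $1.96\log\log K$ |

In this model, the horizon used in [1] lies about six percent below the first transition.

## 7. Conclusion

The slope rule has three communication phases, and $h=1$ is the largest horizon that keeps a positive rate for all the Gaussian parameters considered. With bounded noise, every larger horizon eventually silences the whole network.

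These results are asymptotic and concern quadratic losses with a constant learning rate. We have not determined the Gaussian exponents for the coupled network or the time at which silence sets in. We also do not cover triggers on tensor norms or the slope averaging suggested in [1].

## 8. Appendix

We begin with the lemmas for Theorem 1. The subscript $\pi$ denotes the stationary two-sided process, and all variances and covariances refer to it. Its correlations $r_t=\sum_lw_l\phi_l^t$ are positive and decreasing. Chebyshev's sum inequality gives

$$r_{i+j}\ge r_ir_j.\tag{3}$$

The positive constants $c,C$ may change from line to line. They never depend on the state of the trigger.

**Lemma 1.** *If $\alpha(h,r)>0$, then $\alpha(h/\tau,r_\tau)\ge\alpha(h,r)$ for every integer $\tau\ge1$.*

*Proof.* Both branches of (2) increase in the second argument, and $r_\tau\ge r^\tau$. It therefore suffices to show that $\alpha(g,\varrho)$ is nondecreasing in $s\in[1,h)$, where $g=h/s$ and $\varrho=r^s=e^{-y}$.

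Since $g(1-\varrho)$ decreases in $s$, this path can only cross from the second branch to the first. On the second branch,

$$\alpha=\frac{1-g\tanh(y/2)}{1+g}.$$

The numerator starts positive and increases, while the denominator decreases. On the first branch, $1/g\ge1-\varrho$, so

$$s\frac{d}{ds}\log\alpha=\frac2{1-g^{-2}}-\frac{y}{\varrho\sinh y}\ge\frac2{\varrho(2-\varrho)}-\frac1\varrho>0.\qquad∎$$

The next lemma controls the depth produced by any two consecutive messages.

**Lemma 2.** *Let $0<a\le1$ and $a<\alpha(h,r)$. Put*

$$Q(L)=a\operatorname{Var}L+(1-a)\operatorname{Cov}(L,x_0)^2.$$

*There are linear combinations $L_{ij}$ of $x_i$ and $x_j$, for $0\le i<j$, such that*

$$\frac{h|x_j-x_i|}{j-i}-|x_j|\le|L_{ij}|\qquad\text{and}\qquad\sup_{i<j}Q(L_{ij})<1.$$

*Proof.* Write $\tau=j-i$, $g=h/\tau$ and $\varrho=r_\tau$. By the triangle inequality, the first property holds for $L=gx_i-ux_j$ whenever $|u-g|\le1$.

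If $g\le1$, take $u=g\varrho$. Then $Q(L)\le\operatorname{Var}L=g^2(1-\varrho^2)$. This bound is below $1$ and tends to zero as $\tau\to\infty$.

Only finitely many $\tau$ have $g>1$. For these, let $u_0=(g^2-1)/(g\varrho)$ if $g(1-\varrho)\le1$, and $u_0=g+1$ otherwise. Put $c_0=g-u_0\varrho$. Substitution gives

$$|u_0-g|\le1,\qquad c_0>0,\qquad 1-c_0^2=\alpha(g,\varrho)\,u_0^2(1-\varrho^2).$$

For $i=0$ and $u=u_0$, Lemma 1 now yields $Q(L)=c_0^2+au_0^2(1-\varrho^2)<1$.

For general $i$, the variance is unchanged, and (3) gives

$$\operatorname{Cov}(L,x_0)=gr_i-u_0r_j\le r_ic_0\le c_0.$$

If this covariance is nonnegative, keep $u=u_0$. Otherwise take $u=gr_i/r_j\in[g,u_0)$. This makes the covariance zero. It also reduces the variance $g^2-2gu\varrho+u^2$, which increases for $u\ge g\varrho$. In both cases $Q(L)$ is at most its value for $i=0$. ∎

Fix an integer $q\ge20h/(1-r)$ and group the iterations into blocks of length $q$. Call a block *calm* if $\|Y_k\|_1\le1$ throughout it. In a calm block, $|x_k|\le1$.

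**Lemma 3.** *After a finite initial segment ending in a calm block, the trajectory splits into independent, identically distributed cycles with the following properties. Time is measured from the start of a cycle, and $\ell$ is its length.*

1. *Each cycle begins and ends with a calm block, and $\mathbb Ee^{c\ell}<\infty$.*
2. *For every nonnegative path functional $\Psi$,*
$$\mathbb E\sum_{s=0}^{\ell-1}\Psi(x_s,x_{s+1},\dots)=\mathbb E\ell\cdot\mathbb E_\pi\Psi(x_0,x_1,\dots).\tag{4}$$
3. *With positive probability, a cycle follows any given finite list of values to any given accuracy after its first block, and then stays in $[-1,1]$ until it ends.*

*Proof.* The blocks of $Y$ form a stable Gaussian autoregression with a continuous, positive transition density. Thus compact sets are small, and the squared norm of the last state gives a geometric drift condition.

From calm blocks, the kernel satisfies $P\ge2p_*\nu$ for some $p_*>0$, where $\nu$ is uniform on calm blocks. After each calm block, with probability $p_*$ start a new cycle with a block drawn from $\nu$. Otherwise use the kernel $(P-p_*\nu)/(1-p_*)$.

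This is Nummelin splitting. Its cycles are independent and identically distributed, their mean occupation measure is proportional to the stationary law, and geometric drift gives their lengths an exponential moment [13, Chapters 5, 10 and 15]. The Markov property and summation over the $q$ positions of a block give (4). The third property holds because the residual kernel dominates $P/2$. ∎

Let $E$ be a path event and $E_s$ its shift by $s$. The number of $s<\ell$ for which $E_s$ occurs is at most $\ell$. Hence (4) and Hölder's inequality give, for every $\epsilon>0$,

$$c_\epsilon\mathbb P_\pi(E)^{1+\epsilon}\le\mathbb P\Big(\bigcup_{s<\ell}E_s\Big)\le C\,\mathbb P_\pi(E).\tag{5}$$

Call a cycle *active* if it contains a message. Let $T_m$ be the end of the $m$-th active cycle, with $T_0$ the end of the initial segment. Let $\mathcal F_m$ and $D_m$ be the history and depth at $T_m$. We condition on $\mathcal F_0$ throughout.

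Let $\Gamma_m$ be the number of cycles from $T_m$ to $T_{m+1}$. Given $\mathcal F_m$, it is geometric with parameter $P_m$, the probability that a cycle leaves $J$. The next active cycle has the law of a cycle conditioned to leave $J$.

The complement of $J$ is contained in $\{|x|\ge D_m\}$, and it contains one of the two half-lines forming that set. By (5),

$$c_\epsilon e^{-(1+\epsilon)D_m^2/2}\le P_m\le Ce^{-D_m^2/2}.\tag{6}$$

By the strong law and the exponential moment of $\ell$, almost surely

$$T_m\sim\mathbb E\ell\sum_{j<m}\Gamma_j,\qquad m\le N_K\le O(m\log K)\quad\text{for }T_m\le K<T_{m+1}.\tag{7}$$

In Lemmas 4–6, unprimed quantities refer to $T_m$ and primed quantities to $T_{m+1}$. Probabilities in their statements are conditional on $\mathcal F_m$. Put $Z=\max(D,|\hat x|/2)$.

**Lemma 4.** *Let $0<a\le1$ and $a<\alpha(h,r)$. There is $p>1$ such that $V=e^{paZ^2/2}$ satisfies*

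$$\mathbb E[V'\mid\mathcal F_m]\le V/2+C.$$

*In particular, $\sup_m\mathbb EV_m<\infty$.*

*Proof.* Add $L_{jj}=x_j/2$ to the family in Lemma 2. Then $Q(L_{ij})\le1-\eta$ for all $i\le j$ and some $\eta>0$.

Let $M$ be the covariance matrix of $(\sqrt a\,L_{ij},\sqrt{1-a}\,x_0)$. The matrix $I-M\preceq I$ has a diagonal entry $a>0$ and determinant $a(1-Q(L_{ij}))\ge a\eta$. Hence $M\preceq(1-a\eta)I$. Choose $p>1$ with $p^2(1-a\eta)<1$. The variables

$$\Xi_{ij}=\exp\Big(\frac p2\big[aL_{ij}^2+(1-a)x_0^2\big]\Big)$$

then satisfy $\mathbb E_\pi\Xi_{ij}^p\le C$. Let $S$ be the sum of their shifts by $s$, over $s<\ell$ and $i\le j<\ell$. By Hölder's inequality and (4),

$$\mathbb ES\le C\sum_{i\le j}\mathbb E\big[\ell\,\mathbf 1_{\{\ell>j\}}\big]^{1-1/p}<\infty.$$

Now consider the next active cycle. Let $s$ and $t$ be the times of its first and last messages, and let $t^-$ be the time of the message before $t$. Then $|x_s|\ge D$, $\hat x'=x_t$ and

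$$D'=\Big(\frac{h|x_t-x_{t^-}|}{t-t^-}-|x_t|\Big)_+.$$

There are three cases.

- If $t^-\ge s$, then $D'$ is bounded by some $|L_{ij}|$ shifted by $s$.
- If $t^-$ precedes the cycle and $t-t^-\le q$, both times lie in calm blocks, so $D'\le2h$.
- If $t^-$ precedes the cycle and $t-t^->q$, then $D'\le|\hat x|/4\le Z/2$, because $q\ge4h$.

Also, $|\hat x'|/2$ equals some $|L_{jj}|$ shifted by $s$. Therefore

$$V'\le V^{1/4}+C+e^{-p(1-a)D^2/2}S.$$

Conditioning the cycle to be active multiplies $\mathbb ES$ by at most $1/P_m$. By (6), the last term has conditional mean at most $Ce^{(pa+1+\epsilon-p)D^2/2}$. Taking $\epsilon<p-1$ gives $\mathbb E[V'\mid\mathcal F_m]\le CV^\vartheta$ for some $\vartheta<1$, which proves the lemma. ∎

Call a state *good* if $|\hat x|\le3D$.

**Lemma 5.** *Fix $\epsilon>0$. The following hold for all sufficiently large $D$.*

*(a) With probability at least $1-e^{-c_\epsilon D^2}$, we have $|\hat x'|\le2D$. If the state is good and $\lambda>1$, then on the same event the next active cycle has exactly two messages, and*

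$$|D'-\lambda D|\le\epsilon D,\qquad\big||\hat x'|-rD\big|\le\epsilon D.$$

*(b) Fix $b\in[0,r]$ with $\Lambda=h(1-b)-b>1$, and put $I_b=(r-b)^2/(1-r^2)$. If the state is good, then with probability at least $e^{-(I_b+\epsilon)D^2/2}$ the next state is good and $|D'-\Lambda D|\le2h$.*

*Proof.* Cycles longer than $D^3$ have probability at most $Ce^{-cD^3}$, which is negligible below. For events indexed by two times in a shorter cycle, we apply (4) at the earlier time and sum over the lag. This costs a factor $CD^3$.

We also use one observation twice. Suppose the state is good and the first message of the cycle is sent at time $s$ with $D\le|x_s|\le2D$. Then $s$ lies in neither the first nor the last block. The preceding silence is therefore longer than $q$, and the new threshold is at most

$$5hD/q\le(1-r)D/4.\tag{8}$$

(a) Under $\pi$, the residual $x_k-r_{|k-s|}x_s$ is independent of $x_s$ and has variance at most $1$. Fix a small $\epsilon_1>0$. Outside an event of probability $CD^3e^{-(1+\epsilon_1^2)D^2/2}$, every time $s$ in the cycle with $|x_s|\ge D$ satisfies

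$$|x_s|\le(1+\epsilon_1)D,\qquad|x_k-r_{|k-s|}x_s|\le\epsilon_1D\quad\text{for all }k<\ell.$$

By (6), the exceptional event has probability at most $e^{-cD^2}$ given that the cycle is active. Outside it, $|\hat x'|\le2D$.

If the state is good, (8) forces a second message at $s+1$. It leaves $|\hat x|=rD+O(\epsilon_1D)$ and depth $\lambda D+O(\epsilon_1D)$. When $\lambda>1$, this depth exceeds $D$. All later values in the cycle have modulus below $D$, so there is no third message.

(b) Suppose $\hat x\le0$; the other case is symmetric. Let

$$E=\{x_0\in[D,D+1],\ x_1\in[bD,bD+1]\}.$$

Then $\mathbb P_\pi(E)=e^{-(1+I_b+o(1))D^2/2}$.

For $k\notin\{0,1\}$, the conditional mean $\mathbb E_\pi[x_k\mid x_0=1,x_1=b]$ is affine in $b$. Its values at $b=r$ and $b=0$ are

$$r_{|k|}\qquad\text{and}\qquad\frac{r_{|k|}-r\,r_{|k-1|}}{1-r^2}.$$

Both lie in $[0,r]$, since (3) and monotonicity give $r\,r_{|k|}\le r_{|k-1|}\le r_{|k|}/r$. The regression coefficients are bounded uniformly in $k$. Consequently, uniformly in $k\notin\{0,1\}$,

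$$\mathbb P_\pi(|x_k|\ge D\mid E)\le e^{-cD^2}.$$

Use (5) and subtract the union bound for these exceptions. With probability at least $e^{-(1+I_b+o(1))D^2/2}$, a cycle contains a shift $E_s$ and has $|x_k|<D$ at all other times. By (8), such a cycle sends messages at $s$ and $s+1$. These leave a good state whose depth is within $h+1\le 2h$ of $\Lambda D$, so no further message is sent. Dividing by the upper bound in (6) finishes the proof. ∎

**Lemma 6.** *Let $h>1$.*

*(a) Fix $M$ and then any sufficiently large $D^*$. Uniformly over states with $Z\le M$, there is positive probability that $|\hat x'|\le1$ and $|D'-D^*|\le1$.*

*(b) Fix a sufficiently large $D^*$. Uniformly over all states, there is positive probability of reaching a good state of depth at least $D^*$ within $C\log(2+D)$ active cycles.*

*Proof.* (a) After the first calm block, $|\hat x|$ and $\delta$ are at most some $M'\ge1$ that depends only on $M$ and $h$. Set

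$$v_1=2M'+1,\qquad v_2=(2h+2)v_1,\qquad v_3=D^*/h,$$

with $D^*$ so large that $v_3>(h+1)v_2$. Consider the path that visits $v_1$, visits $v_2$, stays there for $q$ more iterations, and then visits $v_3$ and $0$.

It sends a message at $v_1$, leaving a threshold below $2hv_1$. It sends one at $v_2$, leaving a threshold in $(1,hv_2)$. It sends one at $v_3$, leaving a threshold below $hv_3/q<v_3$. Finally it sends one at $0$, leaving the threshold $D^*$. All comparisons are strict, so nearby paths send at the same times. Now apply Lemma 3(3).

(b) While $D\ge D^*$ and the state is not good, apply the first assertion of Lemma 5(a). The next state is either good or has $D'<|\hat x'|/3\le2D/3$. The total failure probability is at most $\sum_{i\ge0}\exp(-c(3/2)^{2i}D^{*2})\le1/2$.

After $O(\log(2+D))$ steps we have thus reached the goal or a state with $D<D^*$. In the latter case, take a cycle that exceeds $D^*$, goes below $-D^*$, and stays within $D^*+2$ in modulus. This has a fixed positive probability. The cycle is active, and it leaves either the desired state or one with $Z\le D^*$. Part (a) completes the proof. ∎

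### Proof of Theorem 1

**Part 1.** Here $\alpha>1$, so Lemma 4 applies with $a=1$. Put $U_m=V_m^{1/\sqrt p}$. Jensen's inequality and (6) give

$$\mathbb E[U_{m+1}\mid\mathcal F_m]\le2^{-1/\sqrt p}U_m+C,\qquad\mathbb E[\Gamma_m\mid\mathcal F_m]\le CU_m.$$

Both $U_m$ and $\Gamma_m$ are bounded in $L^{\sqrt p}$, because $\sup_m\mathbb EV_m<\infty$ and $\Gamma_m$ is conditionally geometric.

Martingale differences bounded in $L^s$ for some $s>1$ have partial sums $o(m)$ almost surely [14, Theorem 2.18]. Summing the first inequality therefore gives $\sum_{j<m}U_j=O(m)$. The second then gives $\sum_{j<m}\Gamma_j=O(m)$. The claim follows from (7).

**Part 2, lower bound.** There is nothing to prove when $\alpha=0$. Otherwise fix $0<a<\alpha\le1$. By (6) and Lemma 4, $\mathbb E\Gamma_j^a\le C\,\mathbb EV_j=O(1)$. Hence

$$\mathbb E\Big(\sum_{j<m}\Gamma_j\Big)^a=O(m).$$

Markov's inequality and Borel–Cantelli along powers of two give $T_m=O((m\log^2m)^{1/a})$ almost surely. Use (7) and let $a\uparrow\alpha$.

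**Part 2, upper bound.** First let $h<h_2$. We choose $b$ in Lemma 5(b) so that

$$\frac{I_b}{\Lambda^2-1}=\alpha(h,r).\tag{9}$$

On the first branch of (2), take $b=0$, so that $\Lambda=h$. On the second, $1/h\le1-r\le\lambda<1$, so some $b\in[0,r]$ gives $\Lambda=1/\lambda$. Then $r-b=(\Lambda-\lambda)/(h+1)$, and the left side of (9) equals

$$\frac{1-\lambda^2}{(1-r^2)(h+1)^2}=\alpha(h,r).$$

Fix $M$ and $\epsilon>0$, and then a large $D_{\min}$. Write any large target depth as $z=\Lambda^jz_0$, with $z_0\in[D_{\min},\Lambda D_{\min})$. Starting from $Z\le M$, apply Lemma 6(a) with $D^*=\lceil z_0\rceil$, which takes only finitely many values. Then apply Lemma 5(b) $j$ times.

After $i$ successful applications, the depth is $\Lambda^i(z_0+O(1))$. For large $D_{\min}$, this is within a factor $1\pm\epsilon$ of $\Lambda^iz_0$. Thus depth at least $(1-\epsilon)z$ is reached with probability at least

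$$c\exp\Big(-\frac{(I_b+\epsilon)(1+\epsilon)^2}{\Lambda^2-1}\cdot\frac{z^2}2\Big).$$

By (6), the next $\Gamma$ then exceeds $ce^{(1-\epsilon)^2z^2/2}$ with probability at least $1/2$. Since $\epsilon$ is arbitrary, (9) yields the following statement.

> $(*)$ For every $a>\alpha$ and all large $t$, from any state with $Z\le M$, one of the next $O(\log\log t)$ values of $\Gamma$ exceeds $t$ with probability at least $t^{-a}$.

Take $V$ from Lemma 4 for any admissible exponent. Except with probability $O(m^{-2})$, we have $V_j\le m^3$ for all $j\le m$. From a state with $V\le m^3$, Lemma 4 and Markov's inequality give $Z\le M$ after $\lceil3\log_2m\rceil$ active cycles with probability at least $1/2$, for a fixed large $M$.

Split the first $m$ active cycles into groups of length $O(\log m)$. Apply $(*)$ in each group with $t=m^{1/a'}$, where $a'>a$. This gives

$$\mathbb P\Big(\max_{j<m}\Gamma_j\le m^{1/a'}\Big)\le O(m^{-2})+\exp\Big(-\frac{c\,m^{1-a/a'}}{\log m}\Big).$$

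The right side is summable, so eventually $T_m\ge m^{1/a'}$. By (7), $N_K=O(K^{a'}\log K)$. Let $a'\downarrow\alpha$.

Now let $h=h_2$, so that $\lambda=1$. For $b$ close to $r$, we have $\Lambda-1=(h+1)(r-b)$ and $I_b=O((r-b)^2)$. From any state of depth below $z$, apply Lemma 6(b). Then apply Lemma 5(b), with $\epsilon=I_b$, until the depth reaches $z$. Each success multiplies the depth by at least $(1+\Lambda)/2$, so the squared depths sum to $O(z^2/(r-b))$.

This takes $O(\log z)$ active cycles and has probability at least $c_be^{-O(r-b)z^2}$. Letting $b\uparrow r$ proves $(*)$ for every $a>0$ and from every state. The same grouping argument, now without $V$, gives $N_K=K^{o(1)}$.

**Part 3.** Fix a small $\epsilon$ with $\lambda-\epsilon>1$. From a good state of large depth $D$, the conclusion of Lemma 5(a) holds at every later active cycle with probability at least

$$1-\sum_{i\ge0}\exp\big(-c(\lambda-\epsilon)^{2i}D^2\big)\ge\tfrac12.$$

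Consider the event that the states are eventually good and their depths eventually grow geometrically. By Lemma 6(b), its probability given $\mathcal F_m$ is bounded below uniformly in $m$. Lévy's zero-one law shows that it has probability one.

Apply the conditional Borel–Cantelli lemma to Lemma 5(a) and to (6), for each rational $\epsilon>0$. Almost surely, all but finitely many active cycles have exactly two messages, and

$$\frac{D_{m+1}}{D_m}\to\lambda,\qquad\frac{|\hat x_{T_m}|}{D_m}\to\frac r\lambda,\qquad\log\Gamma_m\sim\frac{D_m^2}2.$$

By (7), $\log T_{m+1}\sim D_m^2/2$, so $\log\log T_m\sim2m\log\lambda$. Since $N_{T_m}=2m+O(1)$, the first limit follows.

For $T_m\le k<T_{m+1}$, we have $|\hat x_k|\ge(r/\lambda-o(1))D_m$ and $\sqrt{2\log k}\le(1+o(1))D_m$. Both bounds are asymptotically attained just before the next active cycle. This proves the second limit. ∎

### Proof of Theorem 2

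**Normalization.** Let $\rho=w-\gamma\mu\in[0,1/3)$, and let $B$ be the adjacency matrix multiplied by $w/(1-\rho)$. It is symmetric, with zero diagonal, row sums $\beta<1$ and entries at most $\beta/2$.

Subtract the fixed point of the noiseless dynamics with full communication, and divide by $\gamma\sigma/(1-\rho)$. Then (1) becomes

$$x_i^+=\rho x_i+(1-\rho)y_i,\qquad y_i=c_i+u_i,\qquad c=B\hat x.\tag{10}$$

The noise $u_i$ is supported on $[-1,1]$, with density bounded below there. We call $c_i$ the *center* and $y_i$ the *pull* of PE $i$. All values $x_i,\hat x_i$ stay in $[-R,R]$, where $R=\max(\|x_0\|_\infty,(1-\beta)^{-1})$. Put

$$e=\hat x-c,\qquad\Phi=\tfrac12\hat x^\top(I-B)\hat x\in[0,nR^2].$$

Changing only $\hat x_i$ changes $\Phi$ by exactly the change in $e_i^2/2$.

**The case $h\le1$.** Start at $x=\hat x=0$, with $\delta_1<1$ and $\delta_j>2R$ for $j\ne1$. The other PEs never send, so $c_1=0$. Almost surely, $x_1$ stays in $(-1,1)$ and has limit superior $1$ and limit inferior $-1$.

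After each message, $\delta_1-|\hat x_1|\le|\hat x_1^{\rm old}|<1$. Hence another message always follows.

**The case $h>1$.** Set

$$\eta=\min\Big\{\frac{1-\beta}3,\frac{h-1}{4h}\Big\},\qquad\theta=\frac\eta{6h^2}.$$

Choose an integer $T\ge2R/\theta$ with $(2R+1)\rho^T\le\theta$, and put $\kappa=(1-\beta)\theta^2/(4T)$. Finally, let $\epsilon\le\theta/4$ be sufficiently small in terms of these constants and $n$. Call PE $i$ *wide* if $\delta_i\ge1+\eta$.

*Claim.* From every state, with probability at least a fixed $p>0$, either no further message is sent, or one of the following occurs at a stopping time:

- **(I)** $\Phi$ has decreased by at least $\kappa$.
- **(II)** The number of wide PEs has increased, and $\Phi$ has increased by at most $\kappa/(2n)$.

The claim implies the theorem. Outcome (II) can occur at most $n$ times in succession, and $\Phi$ is bounded. So any unbroken sequence of outcomes (I) and (II) has length at most a fixed $M$. From every state, communication therefore ends with probability at least $p^{M+1}$. By Lévy's zero-one law, it ends almost surely.

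To prove the claim, we restrict the pulls for a bounded number of iterations. *Aiming* PE $i$ at $z$ means requiring $|y_i-z|\le\epsilon$. This has conditional probability bounded below whenever $|z-c_i|\le1-\epsilon$. A superscript $0$ denotes the starting state.

*Case A: $|e_j^0|>\delta_j^0+\eta$ for some $j$.* Aim every PE at its current center for $T$ iterations. Let $s$ be the change in $\hat x$ during one iteration. If PE $i$ sends, then

$$s_i=\rho(x_i-\hat x_i)+(1-\rho)(u_i-e_i),\qquad|x_i-\hat x_i|<|s_i|.$$

Multiplying by $s_i$ gives $e_is_i\le-s_i^2+2R\epsilon$. Thus the change in $\Phi$ is

$$e^\top s+\tfrac12s^\top(I-B)s\le-\tfrac{1-\beta}2\|s\|^2+2nR\epsilon.\tag{11}$$

Suppose the values $\|s\|_\infty$ sum to less than $\theta$ over these iterations. At the end we would have

$$|x_j-c_j^0|\le3\theta,\qquad|x_j-\hat x_j^0|\le\max(\delta_j^0,h\theta)+\theta.$$

These imply $|e_j^0|\le\delta_j^0+(h+4)\theta<\delta_j^0+\eta$, a contradiction. Hence $\sum\|s\|^2\ge\theta^2/T$, and (11) gives (I) for small $\epsilon$.

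*Case B: $|e_j^0|\le\delta_j^0+\eta$ for all $j$.* Let $z_j$ be the point nearest to $c_j^0$ in the interval $|z-\hat x_j^0|\le(\delta_j^0-\eta)_+$. Then $|z_j-c_j^0|\le2\eta$. *Holding* PE $j$ means aiming it at $z_j$. This is possible as long as

$$|c_j-c_j^0|\le\beta+\eta/2+\epsilon.\tag{12}$$

If $\delta_j^0>\epsilon$, the pull lies inside the silent interval of $j$, so a held PE sends nothing. If $\delta_j^0\le\epsilon$, both $x_j$ and $\hat x_j$ stay within $\epsilon$ of $\hat x_j^0$.

*Step 1: prepare one PE.* We obtain a PE $i$ with $\delta_i^0\le1+|e_i^0|$ whose current state satisfies

$$|x_i-c_i^0|\le1,\quad|\hat x_i-c_i^0|\le1,\quad\delta_i\le h\theta,\quad|x_i-\hat x_i|\le\theta(k-\hat k_i).\tag{13}$$

Any PE with $\delta_i^0\le\epsilon$ already qualifies. If there is none, hold all PEs for $T$ iterations. No message is sent, so the next message of any PE will leave a threshold of at most $2hR/T\le h\theta$. There are now two possibilities.

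First, suppose $\delta_i^0-|e_i^0|\le1-\eta$ for some $i$. By symmetry, assume $\hat x_i\le c_i$. The upper endpoint of its silent interval lies in $c_i+[-\eta,1-\eta]$. Hold the others and aim $i$ at $c_i+1-\eta/2$. Within $T$ iterations it sends a value in $c_i+[-\eta,1]$, and (13) holds.

Second, suppose $\delta_j^0-|e_j^0|>1-\eta$ for all $j$. Then $z_j=c_j$, so now $|x_j-c_j|\le1$ for all $j$. Let the system run freely until the next message, if there is one. The bounds $|x_j-c_j^0|\le1$ persist up to and including that iteration.

During this run, $|u_j|\le1/2$ implies $|x_j^+-c_j|\le2/3<1-\eta$. Each PE therefore stays silent with conditional probability at least $p_0=\mathbb P(|u_j|\le1/2)$, independently of the others. At each iteration, the probability of exactly one sender is at least $p_0^{n-1}$ times the probability of some sender. Hence, with probability at least $p_0^{n-1}$, either no message is ever sent or the first comes from a single PE $i$. That PE satisfies (13) and $\delta_i^0\le1+|e_i^0|$.

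If $|e_i^0|>1+\eta$, then Step 1 consisted of exactly one message. It reduced $\Phi$ by at least $((1+\eta)^2-1)/2\ge\kappa$, which is (I). So assume $|e_i^0|\le1+\eta$.

*Step 2: make this PE wide.* Hold the other PEs, and measure the values of PE $i$ relative to $c_i^0$. We will keep them in $[-1,1]$. Thus $|\hat x_i-\hat x_i^0|\le2+\eta$, and (12) holds because $B_{ji}\le\beta/2$. Also $|c_i-c_i^0|\le\epsilon$, so PE $i$ can be aimed at any point of modulus at most $1-\theta/2$. Make the following moves.

1. While $|x_i-(1-2\eta)|>\theta/2$, aim at the point at distance $\theta/2$ from $x_i$ toward $1-2\eta$. Each step has length between $\theta/6$ and $\theta$. This takes a bounded number of iterations and preserves (13).
2. Aim at $x_i+4h\theta$. The step has length between $2h\theta$ and $5h\theta$. It triggers a message with value in $[1-2\eta,1]$, and leaves a threshold of at most $6h^2\theta=\eta$.
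3. Aim at $-\rho x_i/(1-\rho)\in[-1/2,0]$. By (10), the new value has modulus at most $\epsilon$. Since $1-3\eta>\eta$, it triggers a message. The new threshold is at least $h(1-3\eta)\ge1+\eta$.

PE $i$ is now wide, and all other wide PEs have remained silent. The total change in $\Phi$ is at most $-(e_i^0)^2/2+O(nR\epsilon)$.

If $i$ was not wide at the start, this gives (II) for small $\epsilon$. If it was wide, then $|e_i^0|\ge\delta_i^0-1\ge\eta$, which gives (I). This proves the claim. ∎

## References

[1] S. Ghosh, B. Aquino, V. Gupta. EventGraD: Event-triggered communication in parallel machine learning. arXiv:2103.07454.

[2] J. George, P. Gurram. Distributed deep learning with event-triggered communication. arXiv:1909.05020.

[3] N. Singh, D. Data, J. George, S. Diggavi. SPARQ-SGD: Event-triggered and compressed communication in decentralized stochastic optimization. arXiv:1910.14280.

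[4] S. Zehtabi, S. Hosseinalipour, C. G. Brinton. Resource-constrained decentralized federated learning via personalized event-triggering. arXiv:2211.12640.

[5] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang, G. Y. Li. Event-triggered gossip for distributed learning. arXiv:2602.19116.

[6] X. He, Y. Xing, J. Wu, K. H. Johansson. Event-triggered distributed estimation with decaying communication rate. arXiv:2103.06035.

[7] T. Chen, Y. Sun, W. Yin. LASG: Lazily aggregated stochastic gradients for communication-efficient distributed learning. arXiv:2002.11360.

[8] M. Rabi, G. V. Moustakides, J. S. Baras. Adaptive sampling for linear state estimation. arXiv:0904.4358.

[9] S. Feizi, V. K. Goyal, M. Médard. Time-stampless adaptive nonuniform sampling for stochastic signals. arXiv:1110.3774.

[10] S. Ghosh, J. Lu, V. Gupta, G. Tryggvason. Communication-efficient algorithms for solving pressure Poisson equation for multiphase flows using parallel computers. *PLoS ONE*, 2022.

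[11] E. G. Altmann, S. Hallerberg, H. Kantz. Reactions to extreme events: Moving threshold model. arXiv:physics/0508170.

[12] J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. *Journal de Physique I* 2, 1992.

[13] S. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[14] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
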